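# Minimal interventional effects for time-varying mediators: decomposing the average treatment effect, with horizon-free bounds under mixing Markov confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal interventional effects replace a subject's mediator trajectory by an independent draw from a counterfactual distribution. They do not add up to the average treatment effect. We show that they have a second defect. If covariates predict the mediator with a fixed strength at every visit and the outcome regression is unrestricted, estimating them takes a sample exponential in the number of visits.

We replace the independent draw by the sequential intervention that produces the same mediator distribution and is closest to the natural process in Kullback–Leibler divergence. Under no unmeasured confounding and strong positivity, it exists for discrete or continuous mediators, is identified, and decomposes the average treatment effect.

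Our main result is a reverse data-processing inequality. If the confounders are uniformly mixing and Markov given the mediator history, the divergence of the whole intervened process is at most a constant times the divergence between the two mediator distributions. The constant does not depend on the number of visits. In two-arm trials with such confounders and known covariate and mediator dynamics, the new effects can therefore be estimated uniformly in the horizon exactly when the two mediator distributions overlap uniformly. No intervention with the required mediator distribution can weaken this condition. For unknown, finite, time-homogeneous Markov dynamics with bounded chi-square overlap, we obtain a horizon-free polynomial rate with a small exponent. For a fixed horizon and categorical mediators, we give an efficient estimator that needs no Markov assumption.

## 1 Introduction

Natural direct and indirect effects are generally not identified when treatment affects a confounder of the mediator and the outcome (Avin et al., 2005). Such confounders are routine in longitudinal studies. VanderWeele and Tchetgen Tchetgen (2017) therefore defined effects that draw the mediator trajectory at random from its distribution under a reference treatment. Díaz, Williams and Rudolph (2022), henceforth DWR, identified these effects in a general longitudinal structure and constructed efficient estimators. They noted that the effects do not decompose the average treatment effect (ATE).

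Several alternatives exist. Zheng and van der Laan (2017) draw each mediator given the entire past. This decomposes the ATE, but it does not hold the mediator at its reference distribution, so a path from treatment through a confounder to the mediator counts as direct. Díaz (2024) and Vo et al. (2024) develop path-specific decompositions for a single time point. Fernandes Machado et al. (2026) use optimal transport for static mediators and leave the longitudinal case open.

We start from the fact that many interventions give the mediator its reference distribution. The independent draw also cuts every link from the covariates to the mediator. It does so even when treatment has no effect, which is why it does not return the ATE. We show that it also moves the process exponentially far from the data (Theorem 2). We propose the intervention that changes the process least, and prove the following.

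1. Under no unmeasured confounding and strong positivity, it exists, is identified, and decomposes the ATE (Theorem 1).
2. If the confounders are uniformly mixing and Markov given the mediator history, its information cost is within a horizon-free factor of the cost without confounders (Theorem 3).
3. In two-arm trials with such confounders and known dynamics, its effect is uniformly estimable whenever that of any intervention with the same mediator distribution is (Theorem 4). Theorem 5 gives a rate for unknown finite homogeneous Markov dynamics.
4. For a fixed horizon and categorical mediators, it has an efficient estimator if the nuisance functions converge faster than $n^{-1/4}$ (Theorems 6 and 7).

The construction uses known tools. The intervention is an I-projection (Csiszár, 1975), computed by the maximum causal entropy recursion of Ziebart et al. (2010). It is related to entropic causal transport (Eckstein and Pammer, 2024), except that here the mediator feeds back into the covariates. For one binary mediator it is an incremental intervention (Kennedy, 2019; Díaz and Hejazi, 2020) calibrated to a target prevalence, an idea also used in disparity analysis (Opacic et al., 2025).

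Kim et al. (2021) show large efficiency gains from incremental interventions at long horizons. Chatterjee and Diaconis (2018) link divergence to sample size. Kallus and Uehara (2020) avoid exponential dependence on the horizon when the outcome is Markov too, whereas our outcome may depend on the whole path in any way. To our knowledge, the inequality in Theorem 3 and its consequences are new.

Section 2 defines the effects and Section 3 treats many time points. Sections 4 and 5 cover efficiency and estimation, and Section 6 gives an example. Proofs are in the supplementary materials.

## 2 Notation and definition of minimal interventional (in)direct effects

We observe $X=(L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)$. Here $A_t$ is a discrete treatment, $M_t$ is a mediator, $C_t=(L_t,Z_t)$ are covariates, and $Y\in[0,1]$. Covariates and mediators take values in standard Borel spaces. Bars denote histories. As in DWR, each variable is a function of its past and an exogenous error. Fix two treatment regimes $\bar a'$ and $\bar a^\star$.

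**A1 (No unmeasured confounding).** The error of each $A_t$ and of each $M_t$ is independent of all the other errors.

**A2 (Positivity).** There is $c_0>0$ such that, along both regimes, the conditional probability of following the regime at each time is at least $c_0$. Along both regimes, the conditional density of $M_t$ with respect to a probability measure $\nu_t$ lies in $[c_0,1/c_0]$.

Assumption A1 lets the covariates and the outcome share arbitrary unmeasured causes. It is stronger than the exchangeability condition of DWR. We use it only to justify the g-formula for interventions that depend on covariates (Robins, 1986).

Fix the treatment at $\bar a'$ and drop it from the notation. Write $H_t=(\bar C_t,\bar M_{t-1})$ and $H_t^+=(H_t,M_t)$. The observed conditional laws along $\bar a'$ give a covariate kernel $p_t(dc\mid h_{t-1}^+)$, a mediator density $g_t(m\mid h_t)$, and an outcome kernel. Together these define a law $P'$ of $(\bar C,\bar M,Y)$, with expectation $E'$. Define $P^\star$ and $E^\star$ likewise.

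Let $\lambda'$ and $\lambda^\star$ be the two laws of $\bar M$, and put $r=d\lambda^\star/d\lambda'$. Call a law of $\bar M$ *regular* if its density with respect to $\prod_t\nu_t$ is bounded above and away from zero. Both $\lambda'$ and $\lambda^\star$ are regular.

A *policy* $\pi$ is a sequence of densities $\pi_t(m\mid h_t)$. Substituting $\pi_t$ for $g_t$ gives a law $P^\pi$ with
$$dP^\pi/dP'=w^\pi=\prod_t \pi_t/g_t .$$
The policy *matches* $\lambda$ if $\bar M$ has law $\lambda$ under $P^\pi$.

One matching policy is the independent draw $\pi_t=\lambda(m_t\mid\bar m_{t-1})$. Write $\vartheta(\bar a',\lambda)$ for its mean outcome. The indirect and direct effects of DWR are
$$\mathrm{IE}_{\rm ind}=\vartheta(\bar a',\lambda')-\vartheta(\bar a',\lambda^\star),\qquad \mathrm{DE}_{\rm ind}=\vartheta(\bar a',\lambda^\star)-\vartheta(\bar a^\star,\lambda^\star).$$

**Definition.** The *minimal intervention* for a regular law $\lambda$ minimizes $\mathrm{KL}(P^\pi\|P')$ among policies that match $\lambda$. We write $P_\lambda$ for its law and $\theta(\bar a',\lambda)$ for its mean outcome.

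For a bounded function $u(\bar m)$, set $q_\tau=u$. For $t=\tau,\ldots,1$, define
$$v_t(h_t)=\log\int e^{q_t(h_t,m)}g_t(m\mid h_t)\,\nu_t(dm),\qquad q_{t-1}=E'[v_t(H_t)\mid H_{t-1}^+].\tag{1}$$
Put $V(u)=q_0$ and $\pi_t^u=g_te^{q_t-v_t}$. Write $P^u$, $w^u$ and $\lambda^u$ for the law, weight and mediator law of this policy.

**Theorem 1 (Existence and identification).** *Assume A1 and A2.*

*(i) For each regular $\lambda$ there is a bounded $u$, unique almost everywhere up to a constant, with $\lambda^u=\lambda$. The minimizing law is unique and equals $P^u$.*

*(ii) $P_\lambda$ is the counterfactual law of $(\bar C,\bar M,Y)$ under treatment $\bar a'$ and the minimal intervention.*

*(iii) $\theta(\bar a',\lambda')=E[Y(\bar a')]$ and $\theta(\bar a^\star,\lambda^\star)=E[Y(\bar a^\star)]$. Hence*
$$E[Y(\bar a')-Y(\bar a^\star)]=\underbrace{\theta(\bar a',\lambda')-\theta(\bar a',\lambda^\star)}_{\text{indirect effect}}+\underbrace{\theta(\bar a',\lambda^\star)-\theta(\bar a^\star,\lambda^\star)}_{\text{direct effect}}.$$

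*(iv) The indirect effect is zero if $\lambda'=\lambda^\star$. It equals both $\mathrm{IE}_{\rm ind}$ and the natural indirect effect if $Y(\bar a',\bar m)=\varphi(\bar m)+\xi$, with $\varphi$ nonrandom and $\xi$ free of $\bar m$. In particular it is zero if the mediator has no effect on the outcome.*

As in DWR, the direct effect compares two treatments at the same distribution of the entire mediator trajectory. From now on we write $\theta=\theta(\bar a',\lambda^\star)$, $P^\dagger=P_{\lambda^\star}$ and $w=dP^\dagger/dP'$.

## 3 Estimability with many time points

To isolate the difficulty caused by the mediator, this section considers a two-arm trial with $n$ independent draws from each of $P'$ and $P^\star$. The ATE is then a difference of means for every $\tau$. Estimating either of our effects is therefore equivalent to estimating $\theta$.

A *design* consists of $\tau$ and the laws of $(\bar C,\bar M)$ in both arms. For a parameter $\chi$, let
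$$\mathcal R_n(\chi)=\inf_{\hat\chi}\,\sup E|\hat\chi-\chi| .$$
The estimator may use the design, and the supremum is over all conditional laws of $Y\in[0,1]$.

**Theorem 2 (Independent draws need exponential samples).** *Assume A2. Suppose that for some $\iota>0$, every $t$ and every history,*
$$\int \mathrm{Var}'\{g_t(m\mid H_t)^{1/2}\mid H_{t-1}^+\}\,\nu_t(dm)\ge 2\iota .$$
*Then*
$$\mathcal R_n(\mathrm{DE}_{\rm ind})\ge \tfrac12-3ne^{-\iota\tau},\qquad \mathcal R_n(\mathrm{IE}_{\rm ind})\ge \mathrm{TV}(\lambda',\lambda^\star)-3ne^{-\iota\tau}.$$

The condition says that each visit's covariates carry some information about that visit's mediator. We always have $|\mathrm{IE}_{\rm ind}|\le\mathrm{TV}(\lambda',\lambda^\star)$. So for $n\ll e^{\iota\tau}$, no estimator does appreciably better in the worst case than reporting zero.

Our positive results assume that the covariates forget their past.

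**A3 (Mixing Markov confounders).** Along $\bar a'$, the kernel $p_t$ depends on the history only through $(c_{t-1},\bar m_{t-1})$, and $g_t$ only through $(c_t,\bar m_{t-1})$. For some $\kappa\in(0,1]$ and all $t,c,\tilde c,\bar m_{t-1}$,
$$p_t(\cdot\mid c,\bar m_{t-1})\ge\kappa\, p_t(\cdot\mid\tilde c,\bar m_{t-1}),\qquad g_t(\cdot\mid c,\bar m_{t-1})\ge\kappa\, g_t(\cdot\mid\tilde c,\bar m_{t-1}).$$

This is the strong mixing condition of filtering theory (Del Moral and Guionnet, 2001). It allows any fixed strength of confounding. It also allows time-varying kernels, dependence on the whole mediator history, and any outcome law.

Define the chi-square overlap of the two mediator laws by
$$B=\max\{E'[r^2],\,E^\star[r^{-2}]\}.$$

**Theorem 3 (Reverse data-processing inequality).** *Assume A2 and A3. There are $K\ge1$ and $\delta\in(0,1)$, depending only on $\kappa$, such that for all regular $\lambda$ and $\tilde\lambda$:*

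*(i) $\mathrm{KL}(\lambda\|\tilde\lambda)\le\mathrm{KL}(P_\lambda\|P_{\tilde\lambda})\le K\,\mathrm{KL}(\lambda\|\tilde\lambda)$. In particular, $\mathrm{KL}(P^\dagger\|P')\le K\,\mathrm{KL}(\lambda^\star\|\lambda')$.*

*(ii) $\mathrm{TV}(P_\lambda,P_{\tilde\lambda})\le\{2K\,\mathrm{TV}(\lambda,\tilde\lambda)\}^{1/2}$.*

*(iii) $E'[w^{1+\delta}]\le B^{1/2}$.*

The constants do not involve $\tau$, $c_0$, or the sizes of the state spaces. The lower bound in (i) is the usual data-processing inequality. The upper bound is the substantive part. A policy cannot see future covariates or set any covariate, and each change to a mediator disturbs all later variables. Yet the total cost of correcting these disturbances stays proportional to the divergence between the mediator laws.

**Theorem 4 (Exact criterion for horizon-free estimation).** *Let $\mathcal D$ be any family of designs, of arbitrary lengths, that satisfy A2 and satisfy A3 with a common $\kappa$. The following are equivalent.*

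*(a) $\sup_{\mathcal D}\lambda^\star(r>x)\to0$ as $x\to\infty$.*

*(b) $\sup_{\mathcal D}\mathcal R_n(\theta)\to0$ as $n\to\infty$.*

*(c) One can choose for each design a policy $\pi$ matching $\lambda^\star$ so that $\sup_{\mathcal D}\mathcal R_n(E^\pi Y)\to0$.*

*Moreover, each design in $\mathcal D$ satisfies $\mathcal R_n(\theta)\le2B^{1/2}n^{-\delta/(1+\delta)}$.*

Condition (a) does not mention the confounders. It is the overlap that would be needed if there were none. The next result does not assume that the design is known.

**Theorem 5 (Unknown dynamics).** *Suppose that $C_t$ and $M_t$ take values in fixed finite sets. In each arm and for $t\ge2$, let the covariate kernel depend only on $(c_{t-1},m_{t-1})$ and the mediator kernel only on $(c_t,m_{t-1})$, with neither depending on $t$. Suppose that all initial and transition probabilities are at least $\kappa$. Then an estimator using only the data satisfies*
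$$E|\hat\theta-\theta|\le K_0B^{1/2}n^{-\delta/8}$$
*for every $\tau$ and every outcome law, where $K_0$ depends only on $\kappa$.*

Theorems 2 and 5 separate the two definitions within one model. Let the $C_t=Z_t$ be independent fair bits, except that $P^\star(Z_1=1)=3/4$. Let the binary mediator equal $Z_t$ with probability $3/4$. For every $\tau$ we then have $\kappa=1/4$, $B=16/15$ and $\mathrm{TV}(\lambda',\lambda^\star)=1/8$, and we may take $\iota=1/30$. The minimal effects can be estimated to any accuracy with a sample size free of $\tau$. The independent-draw effects need $n$ of order at least $e^{\tau/30}$.

## 4 Efficiency theory

We return to observational data with time-varying treatment, and drop A3. In this section and in Theorem 7, $\tau$ is fixed and the mediators are categorical, as in DWR. We take $g_t$ and $\pi_t$ to be mass functions.

For a function $F$ of the data, let
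$$\Pi F=\sum_t\{E^\dagger[F\mid H_t^+]-E^\dagger[F\mid H_t]\}.$$
This is an orthogonal projection in $L^2(P^\dagger)$. Let $\psi(\bar m)$ minimize $E^\dagger[\{\Pi(Y-\psi(\bar M))\}^2]$. We normalize $\psi$ and $u$ to vanish at one fixed trajectory. Put
$$N_t=E^\dagger[Y-\psi(\bar M)\mid H_t^+].$$

The nuisance parameter is $\eta=(\psi,\,g_t,q_t,N_t:1\le t\le\tau)$, where $q_\tau$ is a function of $\bar m$ alone. Any value of $\eta$ determines $v_t$ through the first formula in (1), and it determines $\pi_t=g_te^{q_t-v_t}$. It also determines
$$w_t=\prod_{s\le t}e^{q_s-v_s},\qquad N_t^-=\sum_m\pi_t(m\mid H_t)N_t(H_t,m),\qquad \beta_t=\sum_{s\le t}(N_s-N_s^-).$$
With $N_{\tau+1}^-=Y-\psi(\bar M)$, define
$$D(\eta)=N_1^-+\sum_{t=1}^\tau w_t(N_{t+1}^--N_t)+w_\tau\beta_\tau+\sum_{t=1}^{\tau-1}w_t\beta_t(v_{t+1}-q_t).\tag{2}$$

**Lemma 1 (Second-order approximation).** *Assume A2. Let $\tilde\eta$ be uniformly bounded, with each $\tilde g_t$ a conditional mass function. Then*
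$$E'[D(\tilde\eta)]+E^\star[\tilde\psi(\bar M)]=\theta+O(\|\tilde\eta-\eta\|^2),$$
*where the norm is the sum of the $L^2(P')$ norms of the components.*

This reduces estimation to two ordinary g-formula means. Let $H_{A,t}$ be the observed history before $A_t$. For bounded $F$, set
$$R_{\tau+1}=F,\qquad R_t=E[R_{t+1}\mid A_t=a_t',H_{A,t}],\qquad G_t=\prod_{s\le t}\frac{1\{A_s=a_s'\}}{P(A_s=a_s'\mid H_{A,s})}.$$
Put $\mathcal A'(F)=R_1+\sum_tG_t(R_{t+1}-R_t)$, and define $\mathcal A^\star$ likewise.

**Theorem 6 (Efficient influence function).** *Assume A2, a fixed horizon and categorical mediators. The efficient influence function of $\theta$ in the nonparametric model is*
$$\mathcal A'(D(\eta))+\mathcal A^\star(\psi(\bar M))-\theta .$$

Unlike the influence function in DWR, this expression contains no inverse mediator probabilities.

## 5 Efficient estimation using sequential regression

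The function $u$ can be found by iterative scaling. Each step uses one backward pass of (1) and one density ratio between mediator laws.

**Proposition 1 (Horizon-free convergence).** *Assume A2 and A3. Set $u_0=0$ and $u_{k+1}=u_k+\log(d\lambda^\star/d\lambda^{u_k})$, with every step computed exactly. Then*
$$\mathrm{KL}(P^\dagger\|P^{u_k})\le K(1-1/K)^k\,\mathrm{KL}(\lambda^\star\|\lambda').$$

To estimate $\theta$, split the sample into a fixed number of folds of comparable size. For each fold, carry out these steps using only the other folds.

1. Estimate the treatment and mediator probabilities.
2. Estimate $u$ and the $q_t$ by iterative scaling, fitting the expectations by regression.
3. Estimate $\psi$ by least squares and the $N_t$ by backward regression.
4. Fit the regressions $R_t$ for the pseudo-outcomes $D(\hat\eta)$ and $\hat\psi(\bar M)$.

Let $\hat\theta$ be the average of the held-out values of $\hat{\mathcal A}'(D(\hat\eta))+\hat{\mathcal A}^\star(\hat\psi(\bar M))$.

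**Theorem 7 (Weak convergence).** *Assume the conditions of Theorem 6. Suppose that $\hat\eta$ and the estimates of $R_t$ and $G_t$ for both regimes are uniformly bounded. Suppose also that they converge to their true values in $L^2$ at rate $o_P(n^{-1/4})$. Then $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\sigma^2)$, where $\sigma^2$ is the variance of the efficient influence function.*

The nuisance rates are assumptions, as they are in DWR.

## 6 Illustrative example

Let the $Z_t$ be independent bits, with success probability $1/2$ under $\bar a'$ and $7/12$ under $\bar a^\star$. In both arms let the binary mediator equal $Z_t$ with probability $0.8$. Its prevalence is then $0.50$ under $\bar a'$ and $0.55$ under $\bar a^\star$. Treatment reaches the mediator only through $Z_t$, so conditional draws give a zero indirect effect whatever the outcome.

Here (1) is solved by an additive $u$. The minimal intervention multiplies the odds of $M_t=1$ by the positive root of $3.6x^2-1.7x-4.4$, which is about $1.367$. This moves the conditional probabilities $(0.8,0.2)$ to $(0.845,0.255)$. The independent draw moves both to $0.55$.

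The table gives the second moment $E'[(w^\pi)^2]$ of the weights. By Jensen's inequality, no matching policy can go below $E'[r^2]$.

| Visits $\tau$ | Independent draw | Minimal intervention | Lower limit $E'[r^2]$ |
|---|---|---|---|
| 3 | 3.93 | 1.05 | 1.03 |
| 12 | 239 | 1.21 | 1.13 |
| 24 | $5.7\times10^4$ | 1.46 | 1.27 |
| 52 | $2.0\times10^{10}$ | 2.25 | 1.68 |

## 7 Discussion

The failure to decompose the ATE comes from the independence of the draw. Under A3, so does the exponential cost of time-varying confounding. Several limitations remain.

First, some forgetting is needed. Let $Z_1=\cdots=Z_\tau$ be one bit, with success probability $1/2$ under $\bar a'$ and $3/4$ under $\bar a^\star$. Let each $M_t$ equal it with probability $3/4$, independently. Then $r\in[1/2,3/2]$. Consider the event that $Z_1=0$ while most mediators equal one. Every matching policy gives it probability at least $1/4-o(1)$, whereas $P'$ gives it at most $e^{-\tau/8}$. So every matching policy has divergence of order at least $\tau$. For a persistent *baseline* covariate one can instead match within its levels, and apply Theorem 3 in each level where A3 holds.

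Second, our $K$ is very large and our $\delta$ is very small. We have not proved a root-$n$ rate uniform in $\tau$, or a running time polynomial in $\tau$. The overlap $B$ can itself grow with $\tau$, as it does in Section 6.

Third, we do not claim the individual-level sharp null criterion of Miles (2023). Also, unlike $\mathrm{DE}_{\rm ind}$, our direct effect can be nonzero when every causal path passes through the mediator. Some loss of this kind is forced on any identified decomposition of the ATE under A1 and A2.

To see this, take $\tau=1$ and let $Z=(Z^1,Z^2)$ be two fair signs, with correlation $1/2$ under $a'$ and $0$ under $a^\star$. Let the sign $M$ equal $Z^1$ with probability $3/4$, and let $Y=1\{M=Z^2\}$. The ATE is $1/8$. If $Z^1$ is generated first, treatment changes nobody's mediator. If $Z^2$ is generated first, every path from treatment to outcome passes through $M$. The observed law is the same in both cases. So no identified decomposition gives a zero indirect effect in the first case and a zero direct effect in the second.

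---

# Supplementary materials

## S1 Auxiliary results

We use the chain rule, data processing, Pinsker's inequality, and three further standard inequalities:
$$E_QF\le\mathrm{KL}(Q\|P)+\log E_Pe^F,\tag{3}$$
$$Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(Q\|P)+\log2,\tag{4}$$
$$E_P\{(dQ/dP)^{1/2}-1\}^2\le\mathrm{KL}(Q\|P).\tag{5}$$

We also use the two-point bound. Suppose that two models have parameter values $\Delta$ apart, and that their samples can be coupled to agree with probability at least $1-p$. Then every estimator has mean absolute error at least $\Delta(1-p)/2$ in one of them.

Finally, for fixed bounded $F$, the efficient influence function of $E'F$ is $\mathcal A'(F)-E'F$ (Bang and Robins, 2005; van der Laan and Gruber, 2012).

## S2 Existence and identification (Theorem 1)

Put $f_t=q_t-v_t$ and $S=\sum_{t=1}^\tau(v_t-q_{t-1})$. Telescoping gives
$$\log w^u=\sum_tf_t=u(\bar M)-V(u)-S.\tag{6}$$
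Policies leave the covariate kernels unchanged, so $E^\pi S=0$ for every policy. Hence
$$\mathrm{KL}(P^\pi\|P')=\mathrm{KL}(P^\pi\|P^u)+E^\pi u-V(u).\tag{7}$$
In particular, $V(u)=\max_\pi\{E^\pi u-\mathrm{KL}(P^\pi\|P')\}$, and the maximum is attained at $\pi^u$.

Two more facts follow from (1) by backward induction.

- **Composition.** Running (1) from the base law $P^u$ with terminal function $h$ produces $P^{u+h}$, with value $V(u+h)-V(u)$.
- **Derivatives.** In a bounded direction $h$, the derivatives of $q_t$, $v_t$ and $V$ are $E^u[h\mid H_t^+]$, $E^u[h\mid H_t]$ and $E^uh$.

*Existence.* Let osc denote oscillation over covariate histories, with the mediator history fixed. By A2,
$$\operatorname{osc}v_t\le2\log(1/c_0)+\sup_m\operatorname{osc}q_t .$$
Also $\operatorname{osc}q_\tau=0$, and $q_{t-1}$ is an average of $v_t$. Thus $|S|\le2\tau^2\log(1/c_0)$ for every $u$. Put $\varrho=d\lambda^u/d\lambda$. Since $d\lambda^u/d\lambda'=E'[w^u\mid\bar M]$, equation (6) gives
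$$|\log\varrho-u+V(u)|\le c_1,\tag{8}$$
with $c_1$ independent of $u$.

Choose $b>c_1$. The set $\{|u|\le b\}$ is weakly compact in $L^2(\lambda)$. On it, $V(u)-E_\lambda u$ is a supremum of weakly continuous affine functions, indexed by the policies $\pi^{\tilde u}$ with $\tilde u$ bounded. It therefore attains its minimum.

At a minimizer, $\int(\varrho-1)(\tilde u-u)\,d\lambda\ge0$ whenever $|\tilde u|\le b$. Hence, almost everywhere, $u=-b$ on $\{\varrho>1\}$ and $u=b$ on $\{\varrho<1\}$. If $\lambda^u\ne\lambda$, both sets have positive measure. Then (8) gives $b-c_1<V(u)<c_1-b$, which is impossible. So $\lambda^u=\lambda$.

*Uniqueness.* The term $E^\pi u$ in (7) is the same for all policies matching $\lambda$. So $P^u$ is the unique minimizing law. If $P^u=P^{\tilde u}$, then by (6) the mean of $u-\tilde u$ is the same under every policy. Independent draws produce every regular mediator law, so $u-\tilde u$ is constant almost everywhere. This proves (i).

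*The other parts.* Consider the joint law of the data and the errors of the covariates and outcome. Under A1, setting treatment to $\bar a'$ and drawing the mediators from $\pi$ multiplies this law by $G_\tau w^\pi$. That factor depends on the data alone, so the counterfactual law is $P^\pi$. This proves (ii).

For $\lambda=\lambda'$, the policy $g$ has divergence zero. This proves (iii) and the first claim of (iv). If $Y(\bar a',\bar m)=\varphi(\bar m)+\xi$, then any way of assigning mediators with law $\lambda$ has mean outcome $E_\lambda\varphi+E\xi$. This proves the rest of (iv). ∎

## S3 Independent draws (Theorem 2)

Let $w_\lambda$ be the weight of the independent draw from $\lambda$. By Cauchy–Schwarz,
$$E'\Big[\Big\{\frac{\lambda(M_t\mid\bar M_{t-1})}{g_t(M_t\mid H_t)}\Big\}^{1/2}\Bigm|H_{t-1}^+\Big]\le\Big\{\int \big(E'[g_t(m\mid H_t)^{1/2}\mid H_{t-1}^+]\big)^2\nu_t(dm)\Big\}^{1/2}\le(1-2\iota)^{1/2}.$$
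Therefore $E'[w_\lambda^{1/2}]\le\varepsilon:=e^{-\iota\tau}$.

Let $\mathcal E=\{w_{\lambda'}>1\}\cup\{w_{\lambda^\star}>1\}$. Then $P'(\mathcal E)\le2\varepsilon$. Under either independent draw, $\mathcal E^c$ has probability at most $E'[w_\lambda1\{w_\lambda\le1\}]\le\varepsilon$.

Keep the outcome law in arm $\bar a^\star$ fixed. Two outcome laws in arm $\bar a'$ that agree off $\mathcal E$ give identical samples with probability at least $1-2n\varepsilon$.

For the direct effect, compare $Y=0$ with $Y=1_{\mathcal E}$. The two values of $\mathrm{DE}_{\rm ind}$ differ by at least $1-\varepsilon$.

For the indirect effect, compare $Y=1_{\mathcal E}1\{r<1\}$ with $Y=1_{\mathcal E}1\{r\ge1\}$. The first gives $\mathrm{IE}_{\rm ind}\ge\mathrm{TV}(\lambda',\lambda^\star)-\varepsilon$. The second gives $\mathrm{IE}_{\rm ind}\le-\mathrm{TV}(\lambda',\lambda^\star)+\varepsilon$. The two-point bound proves both claims. ∎

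## S4 Reverse data processing (Theorem 3)

By (6), $u$ and $\log w^u$ differ by a constant and the covariate martingale $S$. We will bound the variance of $S$ along every mediator path by the change in the policy. Set
$$d=\kappa^{-1}\log(1/\kappa),\qquad K_1=4\kappa^{-3},\qquad K_2=8e^{2d}\kappa^{-2},\qquad\alpha=1/(4K_2).$$

Under A3, the functions $v_t$, $q_t$ and $f_t$ depend on the covariates only through $c_t$. For each $\bar m$, define
$$\mu_1=p_1,\qquad \mu_{t+1}=\int p_{t+1}(\cdot\mid c,\bar m_t)\,\mu_t(dc).$$
Then $\kappa\mu_t\le p_t(\cdot\mid c,\bar m_{t-1})\le\mu_t/\kappa$ for every $c$. Put
$$\sigma_t^2(\bar m_{t-1})=\mathrm{Var}_{\mu_t}v_t,\qquad\omega_t^2(\bar m_t)=\mathrm{Var}_{\mu_t}f_t,\qquad\Omega(\bar m)=\sum_t\omega_t^2 .$$

**Lemma 2.** *Under A2 and A3, every bounded $u$ satisfies:*

*(a) $P^u$ obeys A3 with constant $\kappa e^{-2d}$.*

*(b) $\sum_t\sigma_t^2\le4\Omega/\kappa^2$ for every $\bar m$.*

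*(c) $E^\pi\exp(sS-K_1s^2\Omega)\le1$ for every policy $\pi$ and every $s$ with $|s|d\le1$.*

*(d) $E'[(w^u)^{1/2}e^{\alpha\Omega}]\le1$ and $E^u\Omega\le K_2\,\mathrm{KL}(P^u\|P')$.*

*Proof.* (a) By A3,
$$\operatorname{osc}v_t\le\log(1/\kappa)+\sup_m\operatorname{osc}q_t,\qquad\operatorname{osc}q_{t-1}\le(1-\kappa)\operatorname{osc}v_t .$$
Backward induction gives $\operatorname{osc}v_t\le d$ and $\operatorname{osc}f_t\le2d$, whatever $u$ is. Since $\pi_t^u=g_te^{f_t}$, part (a) follows.

(b) For each $c$, the variance of $v_{t+1}$ under $p_{t+1}(\cdot\mid c,\bar m_t)$ is at least $\kappa\sigma_{t+1}^2$. The law of total variance then gives $\mathrm{Var}_{\mu_t}q_t\le(1-\kappa)\sigma_{t+1}^2$. This also holds at $t=\tau$ with $\sigma_{\tau+1}=0$.

The identity $v_t=q_t-f_t$ holds for every value of $m_t$. So, along every path,
$$\sigma_t\le(1-\kappa)^{1/2}\sigma_{t+1}+\omega_t .$$
Take $\ell^2$ norms in $t$ and use $1-(1-\kappa)^{1/2}\ge\kappa/2$.

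(c) Under any policy and given $H_{t-1}^+$, the increment $v_t-q_{t-1}$ has mean zero. Its absolute value is at most $d$ and its variance is at most $\sigma_t^2/\kappa$. Since $e^x\le1+x+x^2$ for $|x|\le1$, iterated conditioning gives
$$E^\pi\exp\Big(sS-\frac{s^2}{\kappa}\sum_t\sigma_t^2\Big)\le1 .$$
Now apply (b).

(d) Condition on $H_{t-1}^+$, and let $E_t$ denote expectation over $(C_t,M_t)$ under $P'$. Put $x=e^{f_t/2}$. Since $E_tx^2=1$, we have $E_tx=1-\frac12E_t(x-1)^2$.

Fix the mediator value $m$. Write $\bar x=\sup_cx(c,m)$ and $\Delta(m)=\int(x-1)^2d\mu_t$. By the proof of (a), $x\in[e^{-d}\bar x,\bar x]$ and $\omega_t^2\le d^2$.

On that interval, $2\log x$ has Lipschitz constant $2e^d/\bar x$. So $\bar x^2\omega_t^2\le4e^{2d}\Delta(m)$. If $\bar x\ge1/2$, then $\max(x,x^2)\le2\bar x^2$. If $\bar x<1/2$, then $\Delta(m)\ge1/4$ and $\max(x,x^2)\omega_t^2\le d^2/2$. In both cases,
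$$\max(x,x^2)\,\omega_t^2\le8e^{2d}\Delta(m).$$

The conditional density of $M_t$ given $H_{t-1}^+$ is at most $g_t(\cdot\mid c,\bar m_{t-1})/\kappa$ for every $c$. Also $\mu_t\le p_t/\kappa$. Hence $E_t\Delta(M_t)\le\kappa^{-2}E_t(x-1)^2$, and
$$E_t[\max(x,x^2)\,\omega_t^2]\le K_2E_t(x-1)^2.\tag{9}$$

Since $\alpha\omega_t^2\le1$, we have $e^{\alpha\omega_t^2}\le1+2\alpha\omega_t^2$. Therefore
$$E_t[xe^{\alpha\omega_t^2}]\le1-(\tfrac12-2\alpha K_2)E_t(x-1)^2=1 .$$
Iterating over $t$ proves the first claim. By (9) and (5), we also have $E^u[\omega_t^2\mid H_{t-1}^+]\le K_2E^u[f_t\mid H_{t-1}^+]$. Taking expectations and summing proves the second. ∎

**Proof of Theorem 3(i).** First let $\tilde\lambda=\lambda'$. Write $P_\lambda=P^u$ and normalize $V(u)=0$. Put $s=\alpha/K_1$, so that $4s\le1$ and $2sd\le1$. By (6) and Cauchy–Schwarz,
$$(E'e^{su})^2\le E'\big[\{(w^u)^{1/2}e^{\alpha\Omega}\}^{4s}\big]\;E'\big[e^{2sS-4K_1s^2\Omega}\big].$$
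The first factor is at most one by Lemma 2(d) and Jensen's inequality. The second is at most one by Lemma 2(c). Now (7) and (3) give
$$\mathrm{KL}(P_\lambda\|P')=E_\lambda u\le s^{-1}\mathrm{KL}(\lambda\|\lambda').$$

For general $\tilde\lambda$, composition shows that $P_\lambda$ is also the minimal law for $\lambda$ when the base law is $P_{\tilde\lambda}$. That base law has mediator densities bounded above and away from zero. By Lemma 2(a), it satisfies A3 with $\kappa e^{-2d}$. Apply the case just proved with that constant. The lower bound is data processing. ∎

**Proof of (ii).** Let $\bar\lambda=(\lambda+\tilde\lambda)/2$. Then
$$\mathrm{KL}(\lambda\|\bar\lambda)\le\chi^2(\lambda\|\bar\lambda)\le\mathrm{TV}(\lambda,\tilde\lambda),$$
and the same holds for $\tilde\lambda$. Apply (i) and Pinsker's inequality to both, and add. ∎

**Proof of (iii).** Write $P^\dagger=P^u$ with $V(u)=0$, and put $\delta=\alpha/(256K_1)$. Define the finite quantities
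$$\Gamma=\max\{E^\dagger w^\delta,\,E'w^{-\delta}\},\qquad\Phi=\max\{E'e^{\alpha\delta\Omega},\,E^\dagger e^{\alpha\delta\Omega}\}\ge1 .$$

Lemma 2(d) says that $E'[w^{1/2}e^{\alpha\Omega}]=E^\dagger[w^{-1/2}e^{\alpha\Omega}]\le1$. By Jensen's inequality,
$$E'[w^\delta e^{2\alpha\delta\Omega}]\le1,\qquad E^\dagger[w^{-\delta}e^{2\alpha\delta\Omega}]\le1 .$$
Cauchy–Schwarz then gives $\Phi\le\Gamma^{1/2}$. Lemma 2(c) at $2s$ and Cauchy–Schwarz also give
$$\max\{E'e^{sS},\,E^\dagger e^{sS}\}\le\Phi^{1/2}\qquad\text{for }|s|\le8\delta.\tag{10}$$

By (6), $r=e^uE'[e^{-S}\mid\bar M]$ and $1/r=e^{-u}E^\dagger[e^S\mid\bar M]$. Jensen's inequality yields
$$\log w\le\log r+E'[S\mid\bar M]-S,\qquad-\log w\le-\log r-E^\dagger[S\mid\bar M]+S .$$
Use the first of these, followed by the inequalities of Cauchy–Schwarz, Hölder and Jensen, and then (10):
$$\begin{aligned}(E^\dagger w^\delta)^2&\le E'\big[r^{1+2\delta}e^{2\delta E'[S\mid\bar M]}\big]\,E^\dagger e^{-2\delta S}\\&\le\big(E'r^{4(1+2\delta)/3}\big)^{3/4}\big(E'e^{8\delta S}\big)^{1/4}\Phi^{1/2}\le B^{3/4}\Phi .\end{aligned}$$
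The second gives $(E'w^{-\delta})^2\le B^{3/4}\Phi$ in the same way. Hence $\Gamma^2\le B^{3/4}\Gamma^{1/2}$, so $E'w^{1+\delta}\le\Gamma\le B^{1/2}$. ∎

## S5 Criterion for horizon-free estimation (Theorem 4)

Average $\min(w,T)Y$ over arm $\bar a'$. The bias is at most $P^\dagger(w>T)$. The variance is at most $E'[\min(w,T)^2]/n\le T/n$.

By Theorem 3(iii), these are also at most $B^{1/2}T^{-\delta}$ and $B^{1/2}T^{1-\delta}/n$. Taking $T=n^{1/(1+\delta)}$ proves the stated rate.

*(a) implies (b).* For $x\ge1$, put
$$e=E'(r-x)_+\le\lambda^\star(r>x),\qquad\tilde\lambda=\{\min(r,x)+e\}\lambda' .$$
This is a regular law with $\mathrm{TV}(\lambda^\star,\tilde\lambda)\le e$ and $\mathrm{KL}(\tilde\lambda\|\lambda')\le\log(x+1)$. Since $P'(w>T)\le1/T$, Theorem 3(i), Theorem 3(ii) and (4) give
$$P^\dagger(w>T)\le\{2K\lambda^\star(r>x)\}^{1/2}+\frac{K\log(x+1)+\log2}{\log T}.$$
Take $T=\sqrt n$. Let $n\to\infty$ and then $x\to\infty$.

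*(b) implies (c).* Choose the minimal intervention.

*(c) implies (a).* Compare $Y=0$ with $Y=1\{r>2n\}$ in arm $\bar a'$. Under any matching policy, the two mean outcomes differ by $\lambda^\star(r>2n)$. Since $\lambda'(r>2n)\le1/(2n)$, the samples agree with probability at least $1/2$. Thus $\lambda^\star(r>2n)\le4\mathcal R_n(E^\pi Y)$. ∎

## S6 Unknown dynamics (Theorem 5)

Here $\lesssim$ hides constants depending only on $\kappa$, and all laws are laws of $(\bar C,\bar M)$. The state spaces have at most $1/\kappa$ points.

*The estimator.* Estimate both chains by empirical frequencies in half of the sample. This gives $\hat P'$ and $\hat P^\star$, with mediator laws $\hat\lambda'$ and $\hat\lambda^\star$. Let $\hat Q$ be the minimal law for $\hat\lambda^\star$ with base law $\hat P'$, and put $\hat w=d\hat Q/d\hat P'$.

Average $\min(\hat w,T)Y$ over the other half of arm $\bar a'$, with $T=n^{1/8}$, and clip the result to $[0,1]$. Return zero if some frequency is zero or undefined. By enlarging $K_0$, we may assume that $n$ exceeds any given constant depending on $\kappa$.

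*Step 1: the fitted chains.* Let $N$ be the number of subjects used, multiplied by $\tau-1$. The number of visits to any conditioning state stochastically dominates a $\mathrm{Binomial}(N,\kappa^2)$ variable. Each transition count minus its compensator is a martingale with variance at most $N$. The initial kernels are handled in the same way, with $N$ replaced by the number of subjects.

By Chebyshev's inequality, outside an event of probability $\lesssim n^{-1/2}$, all fitted log-probabilities at time $t$ are within $e_t$ of the truth, where
$$e_1\lesssim n^{-1/4},\qquad e_t\lesssim n^{-1/4}(\tau-1)^{-1/2}\quad(t\ge2).$$
Work on this event, and put $e=(\sum_te_t^2)^{1/2}\lesssim n^{-1/4}$. The fitted chains satisfy A3 with $\kappa/2$. Each one-step chi-square divergence is $\lesssim e_t^2$. Hence the chi-square and KL divergences between the true and fitted chains are $\lesssim e^2$.

*Step 2: changing the target.* Let $\tilde Q$ be the minimal law for $\lambda^\star$ with base law $\hat P'$. Theorem 3(i) gives $\mathrm{KL}(\tilde Q\|\hat Q)\lesssim e^2$.

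Put $\Lambda=1+\log B$. We have $\mathrm{KL}(\lambda^\star\|\lambda')\le\log B$, and (3) gives
$$\mathrm{KL}(\lambda^\star\|\hat\lambda')\le2\,\mathrm{KL}(\lambda^\star\|\lambda')+\log\{1+\chi^2(\lambda'\|\hat\lambda')\}\lesssim\Lambda .$$
By Theorem 3(i), both $\mathrm{KL}(P^\dagger\|P')$ and $\mathrm{KL}(\tilde Q\|\hat P')$ are $\lesssim\Lambda$.

*Step 3: changing the base law.* Let $\ell=\log(dP'/d\hat P')$, and let $\tilde S$ be the martingale in (6) for $\tilde Q$. The laws $P^\dagger$ and $\tilde Q$ have the same mediator marginal. The terminal functions in (6) therefore cancel, leaving
$$\mathrm{KL}(P^\dagger\|\tilde Q)+\mathrm{KL}(\tilde Q\|P^\dagger)=E^\dagger\ell-E_{\tilde Q}\ell+E_{\tilde Q}S+E^\dagger\tilde S.\tag{11}$$

Under $\tilde Q$, the $t$-th increment of $S$ has conditional mean $\int v_t\,d(\hat p_t-p_t)$. This is $\lesssim e_t\sigma_t$ in absolute value. By Cauchy–Schwarz and Lemma 2(b) and (d),
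$$|E_{\tilde Q}S|\lesssim e\,(E^\dagger\Omega)^{1/2}\lesssim e\Lambda^{1/2}.$$
Here we used that $\Omega$ depends only on $\bar M$. The same argument bounds $|E^\dagger\tilde S|$.

Under $P^\dagger$, the covariate term of $\ell$ at time $t$ has conditional mean $O(e_t^2)$. The mediator term has conditional mean $O\{e_t^2+e_t\mathrm{TV}(\pi_t,g_t)\}$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give $|E^\dagger\ell|\lesssim e\Lambda^{1/2}$. The same argument bounds $|E_{\tilde Q}\ell|$.

So (11) is $\lesssim e\Lambda^{1/2}$. Together with Step 2, this gives $\mathrm{TV}(P^\dagger,\hat Q)\lesssim(Be)^{1/2}$.

*Step 4: the risk.* Since the minimum is 1-Lipschitz in each argument,
$$E'|\min(\hat w,T)-\min(w,T)|\le4T\,\mathrm{TV}(P',\hat P')+2\,\mathrm{TV}(P^\dagger,\hat Q).$$
Adding the truncation bias, the sampling error and the exceptional event gives
$$E|\hat\theta-\theta|\lesssim Tn^{-1/4}+B^{1/2}n^{-1/8}+B^{1/2}T^{-\delta}+Tn^{-1/2}+n^{-1/2}\lesssim B^{1/2}n^{-\delta/8}.$$ ∎

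## S7 Second-order approximation (Lemma 1)

We first check that $\psi$ is well defined. If $\Pi h(\bar M)=0$, then $h-E^\dagger h$ is a sum of covariate martingale increments. Its mean is then zero under every policy, including every fixed trajectory, so $h$ is constant. The least squares problem thus has a unique normalized solution.

Since $\beta_\tau=\Pi(Y-\psi)$ and $\Pi$ is an orthogonal projection, the normal equations read
$$E^\dagger[\beta_\tau h(\bar M)]=0\quad\text{for all }h.\tag{12}$$

At the true $\eta$, the residuals $N_{t+1}^--N_t$ and $v_{t+1}-q_t$ have mean zero given $H_t^+$. Also $E^\dagger[\beta_\tau\mid H_{t+1}]=\beta_t$ for $0\le t<\tau$, with $\beta_0=0$. Hence $E'D(\eta)=E^\dagger N_1^-=\theta-E^\star\psi$.

Let dots denote derivatives at $\eta$ in the direction $\tilde\eta-\eta$. Derivatives of the multipliers of the two residuals contribute mean zero. The remaining contributions to $E'\dot D$ are as follows.

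- The first two terms of (2) give $-E^\star\dot\psi-E^\dagger\dot\beta_\tau$.
- The third gives $E^\dagger\dot\beta_\tau+E^\dagger[\beta_\tau\sum_{t\le\tau}(\dot q_t-\dot v_t)]$.
- The fourth gives $E^\dagger[\beta_\tau\sum_{t<\tau}(\dot v_{t+1}-\dot q_t)]$.

Adding them yields
$$E'\dot D+E^\star\dot\psi=E^\dagger[\beta_\tau(\dot q_\tau-\dot v_1)].$$
This is zero by (12) and because $E^\dagger[\beta_\tau\mid H_1]=0$.

Finally, $D$ is a smooth function of finitely many nuisance values. Its second derivatives are bounded on the segment from $\eta$ to $\tilde\eta$. By A2, errors at unobserved mediator values are controlled by the $L^2(P')$ norm. Taylor's theorem completes the proof. ∎

## S8 Efficient influence function (Theorem 6)

Consider a submodel $dP_\epsilon=(1+\epsilon s)\,dP$ with a bounded score $s$. All conditional kernels vary smoothly in $\epsilon$.

By the derivative formulas in S2, the derivative of $\log w^u$ in direction $h$ is $\Pi h$. So the Hessian of $V$ is the quadratic form $h\mapsto E^\dagger(\Pi h)^2$. By S7 it is nonsingular modulo constants.

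The implicit function theorem gives $u_\epsilon=u+O(\epsilon)$. The normal equations have the same nonsingular matrix, so $\psi_\epsilon=\psi+O(\epsilon)$. It follows that $\eta_\epsilon=\eta+O(\epsilon)$ uniformly.

Apply Lemma 1 under $P_\epsilon$ with $\tilde\eta=\eta$:
$$\theta(P_\epsilon)=E_\epsilon'[D(\eta)]+E_\epsilon^\star[\psi(\bar M)]+O(\epsilon^2).$$
The two terms on the right are g-formula means of fixed functions. Their efficient influence functions are given in S1. ∎

## S9 Iterative scaling (Proposition 1)

Put $J_k=\mathrm{KL}(P^\dagger\|P^{u_k})$ and $h=u_{k+1}-u_k$. By (7),
$$J_{k+1}-J_k=V(u_{k+1})-V(u_k)-\mathrm{KL}(\lambda^\star\|\lambda^{u_k}).$$
Composition and (3) give $V(u_{k+1})-V(u_k)\le\log E^{u_k}e^h=0$. Theorem 3(i) gives $\mathrm{KL}(\lambda^\star\|\lambda^{u_k})\ge J_k/K$. Hence $J_{k+1}\le(1-1/K)J_k$. Theorem 3(i) also bounds $J_0$. ∎

## S10 Weak convergence (Theorem 7)

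Condition on a training sample, and let $\hat F=\hat R_{\tau+1}=D(\hat\eta)$. With the true weights $G_t$, the mean of $\hat{\mathcal A}'(\hat F)$ telescopes to $E'\hat F$. The true residuals $R_{t+1}-R_t$ have conditional mean zero along the regime. Hence
$$E\hat{\mathcal A}'(\hat F)-E'\hat F=\sum_tE\big[(\hat G_t-G_t)\{(\hat R_{t+1}-R_{t+1})-(\hat R_t-R_t)\}\big].$$
The map $D$ is Lipschitz in $\eta$ on bounded sets, so $\hat F$ also converges at rate $o_P(n^{-1/4})$. The right side is therefore $o_P(n^{-1/2})$. The same holds for the other regime. By Lemma 1, the total conditional bias is $o_P(n^{-1/2})$.

The estimated influence function converges to the true one in $L^2$. By Chebyshev's inequality, the centered held-out average of their difference is $o_P(n^{-1/2})$. Summing over folds and applying the central limit theorem completes the proof. ∎
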